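\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\intercal}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cs}{\mathsf{s}}
\newcommand{\eps}{\epsilon}
\newcommand{\dT}{\hat\Theta^{\epsilon}}

\begin{document}

\title{The critical integrability exponent in the global stochastic maximum principle for fully coupled forward-backward systems with diffusion affine in $z$}
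\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Hu, Ji and Xue \cite{HJX2} derived a global maximum principle for fully coupled forward-backward control systems with diffusion $A(t)z+\sigma_1(t,x,y,u)$, where $A$ is a bounded adapted process. They assume $L^\beta$-estimates for the linearized equations for all $\beta\in[2,8)$. We determine how far the exponent $8$ can be lowered. We take scalar noise, a scalar backward state and a forward state in $\R^n$. We assume that the state equation is uniquely solvable in $L^2$, and that the first-order adjoint process is bounded, nondegenerate and has a square integrable closed-loop flow. Then the range $[2,4)$ suffices, and so does $[2,3]$ when $n=1$. Both exponents are sharp. For each $\beta_0<4$ when $n\geq2$, and each $\beta_0<3$ when $n=1$, we construct a system with estimates on $[2,\beta_0]$ and an optimal control that violates the Hamiltonian inequality for every choice of adjoint processes. Its only random coefficient is $A$. If the terminal function may also be random, the principle fails even under the Peng--Wu monotonicity condition.

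\medskip
\textbf{Key words}. Forward-backward stochastic differential equations, Maximum principle, Spike variation, Reverse H\"older inequality, Counterexample.

\textbf{AMS subject classifications}. 93E20, 60H10, 60G44

\section{Introduction}

Peng \cite{Peng90} proved the global maximum principle for controlled diffusions by combining spike variations with a second-order adjoint equation. In recursive problems the cost is the initial value of a backward stochastic differential equation (BSDE). For these, a local principle was given in \cite{Peng93}, and the global one is due to Hu \cite{Hu17}. Quadratic generators were treated later in \cite{HJXu,HLW}. Hu, Ji and Xue \cite{HJX1} proved a global principle, under a weak coupling condition, for the problem of minimizing $J(u)=Y(0)$ subject to the fully coupled forward-backward equation (FBSDE)
\begin{equation}
\left\{
\begin{array}{l}
dX(t)=b(t,X(t),Y(t),Z(t),u(t))dt+\sigma(t,X(t),Y(t),Z(t),u(t))dB(t),\\
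dY(t)=-g(t,X(t),Y(t),Z(t),u(t))dt+Z(t)dB(t),\\
X(0)=x_0,\quad Y(T)=\phi(X(T)).
\end{array}
\right. \label{state}
\end{equation}

In \cite{HJX2} they allowed $X\in\R^n$ and replaced weak coupling by abstract hypotheses. Let $(p,q)$ solve the first-order adjoint equation. For unbounded $q$, Theorem 4.9 of \cite{HJX2} requires
\begin{equation}
\sigma(t,x,y,z,u)=A(t)z+\sigma_1(t,x,y,u),\qquad A\text{ bounded and adapted}, \label{affine}
\end{equation}
together with $L^\beta$-estimates for the linearized FBSDEs for every $\beta\in[2,8)$. The latter is a strong requirement. Conditions such as monotonicity \cite{PW} give an $L^2$ theory. When $\sigma$ depends on $z$, higher moments are usually obtained from the smallness of $\sigma_z$; see \cite[Theorem 2.2]{HJX1} and \cite[Section 8]{MWZZ}. This raises the question of how far the exponent $8$ can be lowered, and in particular whether $2$ is enough. We know of no earlier answer in either direction.

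The answer depends on the dimension. Put
\[
\beta_*(1)=3,\quad \vartheta_1(\beta)=\frac{\beta-1}{2};\qquad\qquad
\beta_*(n)=4,\quad \vartheta_n(\beta)=\frac{\beta}{4}\quad(n\geq2).
\]
We work under Assumptions \ref{a1}--\ref{a3} below. They ask for (\ref{affine}), the usual smoothness, unique solvability of (\ref{state}) in $L^2$, and a bounded nondegenerate $p$ with a square integrable closed-loop flow. Our results are as follows.
\begin{enumerate}
\item[(1)] The maximum principle holds if the estimates are valid for $\beta\in[2,4)$. For $n=1$ it holds if they are valid for $\beta=2$ and $\beta=3$ (Theorem \ref{th-mp}).
\item[(2)] For every $n$ and every $\beta_0<\beta_*(n)$, estimates on $[2,\beta_0]$ are not enough (Theorem \ref{th-ex}). In the example no values of $p$, $q$ and $P$ make the Hamiltonian inequality true, so the failure cannot be repaired by changing the adjoint equations.
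\item[(3)] If the estimates hold on $[2,\beta_0]$ with $2<\beta_0<\beta_*(n)$, then at almost every time a bounded spike of length $\eps$ changes the cost by $O(\eps^{\vartheta_n(\beta_0)})$. This exponent cannot be increased (Proposition \ref{order} and Theorem \ref{th-ex}).
\end{enumerate}
Reaching conditions such as monotonicity was one motivation of \cite{HJX2}. Corollary \ref{mono} shows that the monotonicity condition of \cite{PW} does not imply the maximum principle when $A$ and $\phi$ are random.

The two exponents arise as follows. The second variation of the cost is the expectation of a scalar weight $\gamma$ times a quadratic expression in the closed-loop flow $\Phi$. The $L^2$-estimate gives $\gamma$ slightly more than two moments, so almost four moments of $\Phi$ suffice. In the model case $b=\sigma_1=0$, $g=0$ one has $\gamma=\det\Phi$. For $n=1$ the product is then $\Phi^3$. For $n\geq2$ a second coordinate can enlarge the determinant without enlarging the norm of $\Phi$.

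Several ingredients come from earlier work. The adjoint equations, the first-order variation and the Hamiltonian are those of \cite{Hu17,HJX1,HJX2}. The link between linear BSDE systems with BMO coefficients and reverse H\"older inequalities is due to Delbaen and Tang \cite{DT} and Jackson \cite{Jackson}, and it was applied to adjoint equations in \cite{HJXu}. The core of our example is modelled on Burkholder's extremal martingales \cite{Burk} and Faraco's staircase laminates \cite{Faraco}.

Section 2 fixes the notation and the problem. Section 3 proves the maximum principle, and Section 4 contains the examples. Three auxiliary lemmas are proved in the appendix.

\section{Preliminaries and problem formulation}

Let $B$ be a one-dimensional Brownian motion on $(\Omega,\F,\PP)$ with augmented natural filtration $(\F_t)_{0\le t\le T}$. Processes are progressively measurable and stopping times take values in $[0,T]$. We write $\E_\tau=\E[\,\cdot\,|\F_\tau]$, $\|\cdot\|_\beta$ for the norm of $L^\beta(\Omega)$, and $V^*=\sup_t|V(t)|$. The standard basis of $\R^n$ is $e_1,\dots,e_n$. The positive constants $c$ and $C$ may vary, and $a\asymp a'$ means $ca'\le a\le Ca'$. We use three spaces.

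$\mathbb S^\beta$: continuous processes $V$ with $V^*\in L^\beta$.

$\mathbb H^\beta$: processes $V$ with $(\int_0^T|V|^2dt)^{1/2}\in L^\beta$.

$\mathbb M^\beta=\mathbb S^\beta\times\mathbb S^\beta\times\mathbb H^\beta$: triples $\Theta=(X,Y,Z)$ for which the random variable
\[
[\Theta]:=X^*+Y^*+\Big(\int_0^T|Z|^2dt\Big)^{1/2}
\]
belongs to $L^\beta$.

We need the following facts on BMO martingales; see \cite[Theorems 2.2, 2.3 and 3.1]{Kaz}, combined with Doob's inequality. Let $M$ be a continuous local martingale with $\E_\tau[\langle M\rangle_T-\langle M\rangle_\tau]\le C_0$ for all $\tau$. Then its stochastic exponential $\mathcal E(M)$ is a martingale. Moreover there are $\delta>0$ and $C$, depending only on $C_0$, such that
\begin{equation}
\E_\tau e^{\delta(\langle M\rangle_T-\langle M\rangle_\tau)}\le C,\qquad
\E_\tau\sup_{t\geq\tau}\big(\mathcal E(M)_t/\mathcal E(M)_\tau\big)^{1+\delta}\le C\qquad\text{for all }\tau. \label{bmo}
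\end{equation}

\subsection{Problem formulation}

In (\ref{state}), $X$ takes values in $\R^n$, and $Y$, $Z$ are scalar. The control domain $U$ is a nonempty subset of a Euclidean space. As in \cite{HJX2}, a $U$-valued process $u$ is admissible if $\sup_t\E|u(t)|^8<\infty$. We minimize $J(u)=Y(0)$ over the admissible controls.

\section{Stochastic maximum principle}

\begin{assumption}\label{a1}
The diffusion has the form (\ref{affine}). The functions $\psi=b,\sigma_1,g,\phi$ are deterministic and Borel, and $|\psi|\le C(1+|x|+|y|+|z|+|u|)$. Their derivatives $D\psi$ and $D^2\psi$ in $(x,y,z)$ exist and are bounded. The functions $\psi$, $D\psi$, $D^2\psi$ are continuous in $(x,y,z,u)$.
\end{assumption}

\begin{assumption}\label{a2}
For each admissible $u$, (\ref{state}) has exactly one solution $\Theta^u$ in $\mathbb M^2$.
\end{assumption}

Fix an optimal control $\bar u$ with state $\bar\Theta=(\bar X,\bar Y,\bar Z)$. A coefficient written as $\psi(t)$, or without arguments, is evaluated at $(t,\bar\Theta(t),\bar u(t))$. For admissible $u$ and $\psi=b,\sigma,g$ put
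\[
\delta\psi(t)=\psi(t,\bar\Theta(t),u(t))-\psi(t),\qquad
\widetilde{D\psi}(t)=\int_0^1D\psi\big(t,\bar\Theta(t)+s(\Theta^u(t)-\bar\Theta(t)),u(t)\big)ds,
\]
and define $\tilde\phi_x$ by the same averaging. The linearized equations of \cite{HJX2}, with unknown $\hat\Theta=(\hat X,\hat Y,\hat Z)$, are
\begin{equation}
\left\{
\begin{array}{l}
d\hat X=(\widetilde{Db}\,\hat\Theta+L_1)dt+(\widetilde{D\sigma}\,\hat\Theta+L_2)dB,\\
d\hat Y=-(\widetilde{Dg}\,\hat\Theta+L_3)dt+\hat Z\,dB,\\
\hat X(0)=x,\quad \hat Y(T)=\ip{\tilde\phi_x}{\hat X(T)}+\varsigma.
\end{array}
\right. \label{lin}
\end{equation}
We measure the data by $[L]=|x|+|\varsigma|+\int_0^T(|L_1|+|L_3|)dt+(\int_0^T|L_2|^2dt)^{1/2}$. The hypothesis under study is the following.
\begin{quote}
$(E_\beta)$\quad There is $C$ such that, for all admissible $u$ and all data with $[L]\in L^\beta$, equation (\ref{lin}) has a unique solution in $\mathbb M^\beta$, and $\|[\hat\Theta]\|_\beta\le C\|[L]\|_\beta$.
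\end{quote}
Assumption 4.2 of \cite{HJX2} imposes $(E_\beta)$ for all $\beta\in[2,8)$.

Let $H=g+\ip pb+\ip q\sigma$. The first-order adjoint equation is
\begin{equation}
dp=-(H_x+H_yp+H_zK)dt+q\,dB,\qquad p(T)=\phi_x(\bar X(T)), \label{adj}
\end{equation}
where
\[
K=\lambda\big(\sigma_x\tr p+\ip p{\sigma_y}p+q\big),\qquad \lambda=(1-\ip pA)^{-1}.
\]
Set
\[
\cb=b_x+b_yp\tr+b_zK\tr,\quad \cs=\sigma_x+\sigma_yp\tr+AK\tr,\quad
\mu=\lambda H_z,\quad \alpha=H_y+\mu\ip p{\sigma_y}.
\]
If $p$ and $\lambda$ are bounded, these four processes and $K$ are bounded by $C(1+|q|)$. The closed-loop flow $\Phi$ and the weight $\gamma$ are defined by
\[
d\Phi=\cb\Phi\,dt+\cs\Phi\,dB,\quad \Phi(0)=I;\qquad d\gamma=\gamma(\alpha\,dt+\mu\,dB),\quad\gamma(0)=1.
\]
The matrix $\Phi(t)$ is invertible, and $\gamma(t)>0$.

\begin{assumption}\label{a3}
Equation (\ref{adj}) has a solution such that $p$ and $\lambda$ are bounded, $q\in\mathbb H^2$ and $\Phi\in\mathbb S^2$.
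\end{assumption}

The conditions on $p$, $q$ and $\lambda$ come from Assumption 4.3 of \cite{HJX2}. The condition $\Phi\in\mathbb S^2$ is not stated there. It takes the place of two integrability hypotheses on the closed-loop equation with forcing terms, namely an $L^4$ condition in Assumption 4.4 and an $L^2$ condition in Lemma 4.8 of that paper.

Assumptions \ref{a1}--\ref{a3} are in force for the rest of this section. By Lemma \ref{l-bmo} and (\ref{bmo}), there is $\delta>0$ such that
\begin{equation}
\E_\tau\exp\Big(\delta\int_\tau^T|q|^2dt\Big)\le C\qquad\text{for all }\tau. \label{qmom}
\end{equation}

\begin{lemma}\label{l-dec}
Let $\hat\Theta$ satisfy the differential equations in (\ref{lin}) with $u=\bar u$. Put $R=\hat Y-\ip p{\hat X}$, and let $\nu$ be the diffusion coefficient of $R$. Then
\begin{align}
\hat Z&=\ip K{\hat X}+\lambda\big(\ip p{\sigma_y}R+\ip p{L_2}+\nu\big), \label{decZ}\\
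dR&=-(\alpha R+\mu\nu+L_0)dt+\nu\,dB,\qquad L_0:=L_3+\ip p{L_1}+\ip{q+\mu p}{L_2}. \label{decR}
\end{align}
In particular $\gamma R+\int_0^\cdot\gamma L_0dt$ is a local martingale. Conversely, suppose that $(R,\nu)$ satisfies (\ref{decR}), and that $\hat X$ solves the forward equation with $\hat Y=\ip p{\hat X}+R$ and $\hat Z$ given by (\ref{decZ}). Then the backward differential equation holds.
\end{lemma}

\begin{proof}
It\^o's formula gives $\nu=\hat Z-\ip q{\hat X}-\ip p{\sigma_x\hat X+\sigma_y\hat Y+A\hat Z+L_2}$, which is (\ref{decZ}). It also shows that the drift of $-R$ is
\[
H_yR+H_z(\hat Z-\ip K{\hat X})+L_3+\ip p{L_1}+\ip q{L_2}.
\]
Inserting (\ref{decZ}) gives (\ref{decR}). Each step can be reversed.
\end{proof}

The same computation applies to any $u$, provided that $(p,q)$ solves (\ref{adj}) with the averaged coefficients.

\begin{lemma}\label{l-rh}
Assume $(E_2)$ and $(E_\beta)$, where $\beta\geq2$. There are $r>2$ and $C$ such that, for all stopping times $\tau$,
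\begin{equation}
\E_\tau\sup_{t\geq\tau}|\Phi(t)\Phi(\tau)^{-1}|^\beta\le C,\qquad
\E_\tau\sup_{t\geq\tau}\big(\gamma(t)/\gamma(\tau)\big)^r\le C. \label{rh}
\end{equation}
If $n=1$, one can take $r>\beta$.
\end{lemma}

\begin{proof}
Suppose that a solution of (\ref{lin}) with $[L]\in L^2$ has $\hat X,\hat Y\in\mathbb S^2$. Then $\hat Z\in\mathbb H^2$, by It\^o's formula for $\hat Y^2$ and localization. We use this in the first two steps, always with $u=\bar u$.

\emph{Step 1: the flow.} Let $h$ be an $\F_\tau$-measurable vector such that $h$ and $\Phi(\tau)^{-1}h$ are bounded. Put $\xi(t)=\Phi(t)\Phi(\tau)^{-1}h$. By Lemma \ref{l-dec}, $(\xi,\ip p\xi,\ip K\xi)$ solves the homogeneous equation on $[\tau,T]$. Subtract $(h,\ip{p(\tau)}h,0)$ and extend by zero to $[0,\tau)$. The result solves (\ref{lin}) with data satisfying $[L]\le C|h|$. It lies in $\mathbb M^2$, because $\Phi\in\mathbb S^2$. By $(E_2)$ it coincides with the solution provided by $(E_\beta)$. Hence $\E\sup_{t\geq\tau}|\xi(t)|^\beta\le C\E|h|^\beta$. Take $h=1_D1_{\{|\Phi(\tau)^{-1}|\le k\}}e_i$ with $D\in\F_\tau$, and let $k\to\infty$. This gives the first inequality.

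\emph{Step 2: the weight.} For $k\geq3$ let
\[
\theta=T\wedge\inf\Big\{t:\int_0^t|q|^2ds+\gamma(t)+\gamma(t)^{-1}\geq k\Big\}.
\]
Take $\tau\le\theta$ and $D\in\F_\tau$, and define
\[
V_0(t)=\sup_{\tau\le s\le(t\vee\tau)\wedge\theta}\frac{\gamma(s)}{\gamma(\tau)}-1,\qquad
V=1_DV_0,\qquad R(t)=\gamma(t)^{-1}\E_t\int_t^T\gamma\,dV.
\]
The process $V$ is bounded, continuous, adapted and increasing. The process $R$ is bounded and satisfies
\[
dR=-(\alpha R+\mu\nu)dt-dV+\nu\,dB
\]
for some $\nu\in\mathbb H^2$. Both $R$ and $\nu$ vanish after $\theta$. Put $\zeta=\lambda(\ip p{\sigma_y}R+\nu)$ and solve
\[
d\hat X=(\cb\hat X+b_yR+b_z\zeta)dt+(\cs\hat X+\sigma_yR+A\zeta)dB,\qquad\hat X(0)=0.
\]
Since $\int_0^\theta(|\cb|^2+|\cs|^2)dt$ is bounded, $\sup_{t\le\theta}|\hat X(t)|\in L^2$. After $\theta$ we have $\hat X=\Phi\,\Phi(\theta)^{-1}\hat X(\theta)$, so $\hat X\in\mathbb S^2$ by Step 1.

Apply the converse part of Lemma \ref{l-dec} with $dV$ in place of $L_3dt$. It shows that
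\[
\big(\hat X,\ \ip p{\hat X}+R+V,\ \ip K{\hat X}+\zeta\big)
\]
solves (\ref{lin}) with $x=0$, $(L_1,L_2,L_3)=-(b_y,\sigma_y,g_y)V$ and $\varsigma=V(T)$. Hence $(E_2)$ gives $\E R(\tau)^2\le C\E V(T)^2$, with $C$ independent of $k$, $\tau$ and $D$.

On the support of $dV$ we have $\gamma/\gamma(\tau)=1+V$. Therefore $R(\tau)\geq\frac12\,1_D\,m$, where $m=\E_\tau V_0(T)^2$. It follows that $\E[1_Dm^2]\le4C\,\E[1_Dm]$ for all $D\in\F_\tau$, and so $m\le4C$. For an arbitrary $\tau$, apply this to $\tau\wedge\theta$ and let $k\to\infty$. We obtain the second inequality in (\ref{rh}) with exponent $2$. Lemma \ref{l-geh} raises the exponent to some $r>2$.

\emph{Step 3: $n=1$.} Now $\Phi>0$, and Lemma \ref{l-geh} raises the exponent in Step 1 above $\beta$. The terms containing $q$ in $\mu$ and in $\cs$ are both $\lambda Aq$, so $\mu-\cs$ is bounded. Thus in
\[
d\log(\gamma/\Phi)=(\mu-\cs)dB+\big(\alpha-\cb-\tfrac12(\mu^2-\cs^2)\big)dt
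\]
the drift is bounded by $C(1+|q|)$. By (\ref{qmom}), the variable $\sup_{t\geq\tau}(\gamma/\Phi)(t)/(\gamma/\Phi)(\tau)$ has conditional moments of every order, bounded uniformly in $\tau$. H\"older's inequality finishes the proof.
\end{proof}

\subsection{First-order expansion}

Call an admissible control $u$ \emph{tame} if $\delta b$, $\delta\sigma$ and $\delta g$ are bounded. Only tame controls will be needed. Let $E_\eps=[t_0,t_0+\eps]\subset[0,T]$, and let $u^\eps$ equal $u$ on $E_\eps$ and $\bar u$ elsewhere. Write $\dT=(\xi,\eta,\zeta)=\Theta^{u^\eps}-\bar\Theta$. The processes
\[
\Delta=\lambda\ip p{\delta\sigma},\qquad v=\delta\sigma+A\Delta
\]
are bounded. Let $\Theta_1=(X_1,Y_1,Z_1)$ solve (\ref{lin}) for the control $\bar u$, with $x=0$, $\varsigma=0$ and
\begin{equation}
(L_1,L_2,L_3)=\big(-b_z\Delta,\ \delta\sigma,\ -g_z\Delta-\ip qv\big)1_{E_\eps}. \label{data1}
\end{equation}
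Introduce the random function $f=g+\ip{p(t)}b+\ip{q(t)+\mu(t)p(t)}\sigma$. For $\psi=b,\sigma,g,f$ put
\[
\psi^\eps(t)=\psi(t,\Theta^{u^\eps}(t),u^\eps(t))-\psi(t)-D\psi(t)\dT(t),
\]
and define $\phi^\eps$ in the same way at time $T$. Finally, let
\[
W=\gamma^*\Big(1+\int_0^T|q|^2dt\Big),\qquad \omega_\eps=\Big(\int_{E_\eps}(1+|q|^2)dt\Big)^{1/2}.
\]
By (\ref{qmom}), $\omega_\eps\to0$ in $L^s$ for every finite $s$. When (\ref{rh}) holds, $W\in L^s$ for every $s<r$.

\begin{lemma}\label{l-first}
Assume $(E_2)$ and $(E_\beta)$ for some $\beta\in(2,4]$, and let $u$ be tame. Then
\begin{gather}
\|[\dT]\|_\beta+\|[\Theta_1]\|_\beta=O(\sqrt\eps),\qquad
\|[\dT-\Theta_1]\|_{\beta_1}=o(\sqrt\eps)\quad(2\le\beta_1<\beta), \label{est1}\\
Y_1=\ip p{X_1},\qquad Z_1=\ip K{X_1}+\Delta1_{E_\eps},\qquad
dX_1=\cb X_1dt+(\cs X_1+v1_{E_\eps})dB, \label{rel1}\\
J(u^\eps)-J(\bar u)=\E\Big[\gamma(T)\phi^\eps+\int_0^T\gamma f^\eps dt\Big]. \label{rep}
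\end{gather}
\end{lemma}

\begin{proof}
The difference $\dT\in\mathbb M^2$ solves (\ref{lin}) for the control $u^\eps$, with $x=0$, $\varsigma=0$ and $(L_1,L_2,L_3)=(\delta b,\delta\sigma,\delta g)1_{E_\eps}$. The data (\ref{data1}) satisfy $[L]\le C\sqrt\eps(1+\omega_\eps)$. So $(E_2)$ and $(E_\beta)$ give the first estimate.

Since $\mu\ip p{\delta\sigma}=H_z\Delta$, the data (\ref{data1}) have $L_0=0$. Hence $\gamma(Y_1-\ip p{X_1})$ is a local martingale. It has an integrable supremum and vanishes at $T$, so it vanishes identically. Together with (\ref{decZ}) this gives (\ref{rel1}).

The difference $\dT$ also solves (\ref{lin}) for the control $\bar u$, with $(L_1,L_2,L_3,\varsigma)=(b^\eps,\sigma^\eps,g^\eps,\phi^\eps)$. Put $m(a)=\min(a,a^2)$. Then $|\phi^\eps|\le Cm(|\xi(T)|)$, and by (\ref{affine}),
\begin{equation}
\begin{array}{lll}
|b^\eps|+|g^\eps|\le Cm(|\dT|), & |\sigma^\eps|\le Cm(|\xi|+|\eta|) & \text{off }E_\eps,\\[2pt]
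|b^\eps|+|g^\eps|\le C(1+|\dT|),\quad & |\sigma^\eps-\delta\sigma|\le C(|\xi|+|\eta|)\quad & \text{on }E_\eps.
\end{array} \label{rem}
\end{equation}
As $m(a)\le a^{\beta/2}$, the data of $\dT-\Theta_1$ satisfy
\[
[L]\le C\big([\dT]^{\beta/2}+\sqrt\eps\,[\dT]+\sqrt\eps\,\omega_\eps\big).
\]
The right side is $o(\sqrt\eps)$ in $L^2$ because $\beta>2$. This gives the second estimate for $\beta_1=2$, and interpolation gives the remaining cases.

Finally, apply Lemma \ref{l-dec} to $\dT$. Here $L_0=f^\eps$, and by (\ref{rem}) the local martingale is bounded by $CW(1+[\dT])\in L^1$. Taking expectations gives (\ref{rep}).
\end{proof}

\begin{proposition}\label{order}
Assume $(E_2)$ and $(E_\beta)$ with $2<\beta<\beta_*(n)$, and let $u$ be tame. Then $J(u^\eps)-J(\bar u)=O(\eps^{\vartheta_n(\beta)})$ for almost every $t_0$.
\end{proposition}

\begin{proof}
Write $\vartheta=\vartheta_n(\beta)\in(\frac12,1)$. By (\ref{rep}), (\ref{rem}) and $m(a)\le a^{2\vartheta}$,
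\[
|J(u^\eps)-J(\bar u)|\le C\,\E\big[W[\dT]^{2\vartheta}\big]+C\sqrt\eps\,\E\big[W[\dT]\big]+C\int_{E_\eps}\E[\gamma(1+|q|)]dt.
\]
The second term is $O(\eps)$. So is the third, if $t_0$ is a Lebesgue point of its integrand. By Lemma \ref{l-rh}, $W\in L^s$ with $s=2$ if $n\geq2$ and $s=\beta$ if $n=1$. In both cases $1/s+2\vartheta/\beta=1$, so the first term is $O(\eps^\vartheta)$.
\end{proof}

\subsection{Second-order expansion}

\begin{assumption}\label{a4}
Either $(E_\beta)$ holds for all $\beta\in[2,4)$, or $n=1$ and $(E_2)$, $(E_3)$ hold.
\end{assumption}

Under this assumption we can fix $r>2$ and $\beta\in(2,4)$ such that $(E_\beta)$ and (\ref{rh}) hold and
\begin{equation}
1/r+2/\beta<1. \label{expo}
\end{equation}
In the first case, obtain $r>2$ from $(E_2)$ and then take $\beta$ close to $4$. In the second, take $\beta=3$ and $r>3$.

Let $\Xi=[I,p,K]\tr\in\R^{(n+2)\times n}$ and $G=\Xi\tr D^2f(t)\,\Xi$. The second derivatives of $\sigma$ that involve $z$ vanish, so $|G|\le C(1+|q|^2)$. The second-order adjoint equation is
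\begin{equation}
\left\{
\begin{array}{l}
-dP=\big\{\cb\tr P+P\cb+\cs\tr P\cs+\cs\tr Q+Q\cs+\alpha P+\mu(\cs\tr P+P\cs+Q)+G\big\}dt-Q\,dB,\\
P(T)=\phi_{xx}(\bar X(T)).
\end{array}
\right. \label{adj2}
\end{equation}
This is the equation of \cite{HJX2}, if the factor $\sigma_yp\tr$ in the first term of $K_2$ there is read as $\ip p{\sigma_y}$.

\begin{lemma}\label{l-P}
Under Assumption \ref{a4}, equation (\ref{adj2}) has a unique solution with $P$ bounded. It is symmetric, and $Q\in\mathbb H^s$ for every finite $s$.
\end{lemma}

\begin{proof}
By It\^o's formula, an It\^o process $P$ satisfies the differential equation in (\ref{adj2}) if and only if $\gamma\Phi\tr P\Phi+\int_0^\cdot\gamma\Phi\tr G\Phi\,dt$ is a local martingale. If $P$ is bounded, this process has an integrable supremum, by (\ref{qmom}), (\ref{rh}) and (\ref{expo}). Therefore
\[
\gamma(t)\Phi(t)\tr P(t)\Phi(t)=\E_t\Big[\gamma(T)\Phi(T)\tr\phi_{xx}\Phi(T)+\int_t^T\gamma\Phi\tr G\Phi\,ds\Big].
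\]
Conversely, this formula defines a symmetric solution, by martingale representation. The same three facts and the conditional H\"older inequality show that it is bounded.

The drift of $P$ is bounded by $C(1+|q|^2+(1+|q|)|Q|)$. It\^o's formula for $|P|^2$ and localization give $\E_\tau\int_\tau^T|Q|^2dt\le C$. Now apply (\ref{bmo}).
\end{proof}

For $u\in U$, let $\Delta(t,u)$ and $v(t,u)$ be the values of $\Delta$ and $v$ when $u(t)=u$. The Hamiltonian of \cite{HJX1,HJX2} along the optimal state is
\begin{equation}
\mathcal H(t,u)=H\big(t,\bar X(t),\bar Y(t),\bar Z(t)+\Delta(t,u),u,p(t),q(t)\big)+\tfrac12\ip{P(t)v(t,u)}{v(t,u)}. \label{ham}
\end{equation}

\begin{lemma}\label{l-second}
Under Assumption \ref{a4}, every tame $u$ satisfies
\[
J(u^\eps)-J(\bar u)=\E\int_{E_\eps}\gamma(t)\big[\mathcal H(t,u(t))-\mathcal H(t,\bar u(t))\big]dt+o(\eps).
\]
\end{lemma}

\begin{proof}
Choose $r_1<r$ and $\beta_1\in(2,\beta)$ with $1/r_1+2/\beta_1=1$. We expand (\ref{rep}), using (\ref{est1}) and H\"older's inequality with these exponents.

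\emph{Step 1: on $E_\eps$.} Here $f^\eps$ is a function of $(\xi,\eta,\zeta)$ with Lipschitz constant $C(1+|q|)$ in $(\xi,\eta)$. Its Lipschitz constant in $\zeta$ is $C$, because $\sigma^\eps$ does not involve $\zeta$. Since $\mu\ip p{\delta\sigma}=H_z\Delta$, its value at $(0,0,\Delta)$ is
\[
\delta H:=H(t,\bar X,\bar Y,\bar Z+\Delta,u,p,q)-H(t,\bar X,\bar Y,\bar Z,\bar u,p,q).
\]
By (\ref{rel1}), $|\zeta-\Delta|\le|\zeta-Z_1|+C(1+|q|)|X_1|$ on $E_\eps$. Hence
\[
\E\int_{E_\eps}\gamma|f^\eps-\delta H|dt\le C\sqrt\eps\;\E\Big[\gamma^*\Big([\dT-\Theta_1]+\omega_\eps\big([\dT]+[\Theta_1]\big)\Big)\Big]=o(\eps).
\]

\emph{Step 2: off $E_\eps$.} Here $\Theta_1=\Xi X_1$ and $f^\eps=\frac12\ip{F^\eps\dT}{\dT}$, where
\[
F^\eps=2\int_0^1(1-s)D^2f(t,\bar\Theta+s\dT,\bar u)ds.
\]
The entries of $F^\eps$ in the $(x,y)$ block are bounded by $C(1+|q|)$, and the others by $C$. Replacing $\dT$ by $\Theta_1$ in the quadratic form therefore changes (\ref{rep}) by at most
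\[
C\,\E\big[W[\dT-\Theta_1]([\dT]+[\Theta_1])\big]=o(\eps).
\]
Replacing $F^\eps$ by $D^2f(t)$ then costs at most $C\,\E[W_\eps[\Theta_1]^2]$, where
\[
W_\eps=\int_0^T\gamma\,\big|\Xi\tr(F^\eps-D^2f(t))\,\Xi\big|\,dt\le CW.
\]
The integrand is bounded by $C\gamma(1+|q|^2)$. It tends to zero in $dt\times d\PP$ measure, because $\dT$ does. Hence $W_\eps\to0$ in $L^{r_1}$, and the error is $o(\eps)$.

The same two replacements apply to $\gamma(T)\phi^\eps$. In addition,
\[
\E\int_{E_\eps}\gamma|\ip{GX_1}{X_1}|dt\le C\,\E\big[\gamma^*\omega_\eps^2[\Theta_1]^2\big]=o(\eps).
\]
We have shown that
\[
J(u^\eps)-J(\bar u)=\E\int_{E_\eps}\gamma\,\delta H\,dt+\frac12\E\Big[\gamma(T)\ip{\phi_{xx}X_1(T)}{X_1(T)}+\int_0^T\gamma\ip{GX_1}{X_1}dt\Big]+o(\eps).
\]

\emph{Step 3: the quadratic term.} Apply It\^o's formula to $\gamma\ip{PX_1}{X_1}$, using (\ref{rel1}) and (\ref{adj2}). This process and the integral of its drift have integrable suprema, so the local martingale part is a martingale. The last expectation above therefore equals
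\[
\E\int_{E_\eps}\gamma\Big(\ip{Pv}v+2\ip{(P\cs+Q+\mu P)X_1}v\Big)dt.
\]
The second summand contributes at most
\[
C\sqrt\eps\;\E\Big[\gamma^*[\Theta_1]\Big(\omega_\eps+\Big(\int_{E_\eps}|Q|^2dt\Big)^{1/2}\Big)\Big]=o(\eps).
\]
Since $\delta H+\frac12\ip{Pv}v=\mathcal H(t,u(t))-\mathcal H(t,\bar u(t))$, the lemma follows.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{th-mp}
Let $\bar u$ be optimal and let Assumptions \ref{a1}--\ref{a3} hold. Suppose that $(E_\beta)$ holds for all $\beta\in[2,4)$, or that $n=1$ and $(E_2)$, $(E_3)$ hold. Then (\ref{adj2}) has a unique solution with $P$ bounded, and
\begin{equation}
\mathcal H(t,u)\geq\mathcal H(t,\bar u(t))\qquad\text{for all }u\in U,\quad dt\times d\PP\text{-a.e.} \label{mp}
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{l-P}. Fix $u_0\in U$ and $k\geq1$. Let $\mathcal D$ be the set of $(t,\omega)$ where $\mathcal H(t,u_0)<\mathcal H(t,\bar u(t))$ and $|\bar\Theta(t)|+|\bar u(t)|\le k$. The control equal to $u_0$ on $\mathcal D$ and to $\bar u$ elsewhere is tame. By optimality, Lemma \ref{l-second} and Lebesgue's differentiation theorem,
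\[
\E\big[\gamma(t)1_{\mathcal D}(t)\big(\mathcal H(t,u_0)-\mathcal H(t,\bar u(t))\big)\big]\geq0\qquad\text{for a.e. }t.
\]
So $\mathcal D$ is a null set. Let $k\to\infty$, let $u_0$ range over a countable dense subset of $U$, and use the continuity of $\mathcal H$ in $u$.
\end{proof}

\section{The case when $\beta$ is below the critical exponent}

Fix $\beta_0\in(2,\beta_*(n))$ and $\vartheta\in(\vartheta_n(\beta_0),1)$. It is enough to treat $n=1$ and $n=2$. For larger $n$ we add coordinates that have zero coefficients and do not enter the other equations.

In our example the control acts on $[0,1]$. On $[1,2]$ the coupling $A(t)z$ amplifies small displacements of $X$ on rare events. The remaining time is used to produce a random terminal condition at time $2$ from deterministic $\sigma_1$, $g$ and $\phi$.

\subsection{The staircase}

If $n=1$, put $w=w_1=1$. If $n=2$, put $w=w_1=2/\beta_0$ and $w_2=1-w\in(0,w)$. Let $\rho=1+2w\vartheta$. The condition $\vartheta>\vartheta_n(\beta_0)$ gives
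\begin{equation}
\rho>w\beta_0\geq2\geq1+w. \label{rho}
\end{equation}
For $h>0$ and $i\le n$ define
\[
m_i=e^{hw_i},\quad s_i=m_i^{-\rho},\quad m_i'=\frac{1-s_im_i}{1-s_i}\in(0,1),\quad
a_i=\frac{m_i-1}{m_i+1},\quad a_i'=\frac{1+a_i}{m_i'}-1.
\]
As $h\to0$, we have $a_i\to0$ and $a_i'\to1/(\rho-1)<1$. Fix $h$ so small that
\[
\bar\kappa:=\big(\max_ia_i^2+\max_i(a_i')^2\big)^{1/2}<1.
\]

Let $t_j=2-2^{-j}$ for $j\geq0$, and let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. Put $\pi_0=(a_1,\dots,a_n)\tr$, and obtain $\pi_j$ from $\pi_{j-1}$ by changing the sign of coordinate $i=i(j)$. Choose $A_j=\pm e_i$ so that $\ip{\pi_j}{A_j}=a_i$, and set $\kappa_j=\pi_j-(a_i+a_i')A_j$. Then $\ip{\pi_{j-1}}{A_j}=-a_i$, $\ip{\kappa_j}{A_j}=-a_i'$ and $|\kappa_j|\le\bar\kappa$.

For each $j\geq1$ choose an event of probability $s_{i(j)}$ determined by $B(t_j)-B(t_{j-1})$. Let $N$ be the first $j$ whose event does not occur. Define
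\[
\kappa=\kappa_N,\qquad A(t)=A_j1_{\{N\geq j\}}\ \text{ on }(t_{j-1},t_j],\qquad A(t)=0\ \text{ on }[0,1]\cup\{2\},
\]
and, with $p_0=\pi_0$,
\[
(p_j,M_j)=\begin{cases}(\pi_j,m_{i(j)})&\text{if }N>j,\\ (\kappa,m'_{i(j)})&\text{if }N=j,\\ (\kappa,1)&\text{if }N<j,\end{cases}
\qquad\quad \Gamma_0=1,\quad\Gamma_j=M_1\cdots M_j.
\]
Then $\E_{t_{j-1}}M_j=1$. On $\{N\geq j\}$, with $i=i(j)$, we have
\begin{equation}
M_j(1-\ip{p_j}{A_j})=1+a_i,\qquad M_j(p_j-p_{j-1})=(1+a_i)(M_j-1)A_j. \label{step}
\end{equation}
The first identity follows from the definitions of $a_i$ and $a_i'$. The second follows from the first, since $p_j-p_{j-1}$ is parallel to $A_j$. Hence $\Gamma_j$ and $\Gamma_jp_j$ are martingales.

Put $\Lambda=e^{h/n}$. Counting complete cycles of $n$ steps gives, for $0\le k<j$,
\begin{equation}
\begin{array}{ll}
\PP(N\geq j\,|\F_{t_k})\asymp\PP(N=j\,|\F_{t_k})\asymp\Lambda^{-\rho(j-k)}&\text{on }\{N>k\},\\[4pt]
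\Gamma_j\asymp\Lambda^j,\qquad \prod_{k<l\le j,\ i(l)=i}M_l\asymp\Lambda^{w_i(j-k)}\qquad&\text{on }\{N\geq j\}.
\end{array} \label{geo}
\end{equation}
Since $\rho>2$, we have $\sup_j\Gamma_j\in L^2$. For $t\in[0,2]$ define
\[
\Gamma(t)=\E_t\Gamma_N,\qquad\Pi(t)=\E_t[\Gamma_N\kappa],\qquad p(t)=\Pi(t)/\Gamma(t).
\]
Then $|p|\le\bar\kappa$, $p(t_j)=p_j$ and $p(2)=\kappa$. Moreover
\begin{equation}
d\Gamma=\ip A{d\Pi}\qquad\text{on }[0,2]. \label{dual}
\end{equation}
Indeed, on $\{N\geq j\}$ the first identity in (\ref{step}) shows that $\Gamma-\ip{A_j}\Pi$ is constant on $[t_{j-1},t_j]$. Before time $1$ and after time $t_N$, $\Gamma$ is constant and $A=0$.

Now let $Y$ be a square integrable martingale on $[0,2]$ or on $[1,2]$. Let $dX=A\,dY$ with a square integrable initial value, and put $R=Y-\ip pX$. By (\ref{dual}) the covariation terms in $\Gamma Y-\ip\Pi X$ cancel. This process is therefore a martingale, that is,
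\begin{equation}
\Gamma(t)R(t)=\E_t[\Gamma_NR(2)]. \label{resid}
\end{equation}
Write $X_j,Y_j,R_j$ for the values at $t_j$. By (\ref{step}), on $\{N\geq j\}$ the relations $X_j=X_{j-1}+A_jd$ and $Y_j-Y_{j-1}=d$ force $d=d_j$, where
\begin{equation}
X_j=X_{j-1}+A_jd_j,\qquad d_j:=(M_j-1)\ip{A_j}{X_{j-1}}+\frac{M_j}{1+a_{i(j)}}(R_j-R_{j-1}). \label{rec}
\end{equation}
Conversely, (\ref{rec}) and $Y_k=R_k+\ip{p_k}{X_k}$ for $k=j-1,j$ imply $Y_j-Y_{j-1}=d_j$. In words, step $j$ multiplies coordinate $i(j)$ of $X$ by $M_j$ and adds to it a term of size at most $C(|R_j|+|R_{j-1}|)$. After $t_N$ the process $X$ is constant.

For $y\in L^\beta(\F_2)$ let $\mathcal Ty=\int_1^2A(t)\,d\,\E_ty$. By the Burkholder--Davis--Gundy and Doob inequalities, $\mathcal T$ is bounded on $L^\beta$. By Lemma \ref{l-stair}, the operator
\[
\mathcal Ly=y-\ip\kappa{\mathcal Ty}
\]
is invertible on $L^\beta(\F_2)$. Both bounds are uniform in $\beta\in[2,\beta_0]$. Fix $\delta_1\in(0,1-\bar\kappa)$ such that, in the corresponding operator norms,
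\begin{equation}
\delta_1\|\mathcal T\|\,\|\mathcal L^{-1}\|\le\tfrac12\qquad\text{for all }\beta\in[2,\beta_0]. \label{small}
\end{equation}
Let $S(x)=\sqrt{1+x^2}$ and $F=S-1$. Note that $F(x)\geq\max(0,|x|-1)$, $|F'|\le1$ and $F'(0)=0$. Superscripts on random vectors denote coordinates. The next lemma shows that a small displacement $x$ of $X^1(1)$ costs at least $c|x|^{2\vartheta}$, which is much more than $x^2$.

\begin{lemma}\label{l-low}
Let $Y$ be a square integrable martingale on $[1,2]$, and let $dX=A\,dY$ with $X(1)\in L^2$. Suppose that
\begin{equation}
Y(2)=\ip\kappa{X(2)}+\delta_1F(X^1(2)). \label{term}
\end{equation}
Then $R_0=Y(1)-\ip{\pi_0}{X(1)}\geq c\min(|X^1(1)|,1)^{2\vartheta}$, where $c>0$ does not depend on $(X,Y)$.
\end{lemma}

\begin{proof}
By (\ref{resid}), $R_k\geq0$ and $\E_1[\Gamma_kR_k]=R_0$. Hence (\ref{geo}) gives
\[
\E_1[1_{\{N=j\}}R_k]\le C\Lambda^{-\rho(j-k)-k}R_0\qquad(0\le k\le j).
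\]
Write $\xi=X^1(1)$. By (\ref{rec}) and (\ref{geo}), there is $c_0>0$ such that on $\{N=j\}$,
\[
|X^1(2)|\geq c_0\Lambda^{wj}|\xi|-C\sum_{k=0}^j\Lambda^{w(j-k)}R_k.
\]
Using (\ref{resid}) at $t=1$ and the lower bounds for $F$, we get for every $j\geq1$
\begin{align*}
R_0&\geq c\Lambda^j\,\E_1\big[1_{\{N=j\}}F(X^1(2))\big]\\
&\geq c\Lambda^j\,\PP(N=j)\big(c_0\Lambda^{wj}|\xi|-1\big)-CR_0\sum_{k=0}^j\Lambda^{(1+w-\rho)(j-k)}.
\end{align*}
By (\ref{rho}) the last sum is bounded uniformly in $j$, so that term can be moved to the left. Where $\xi\neq0$, choose the least $j\geq1$ with $c_0\Lambda^{wj}|\xi|\geq2$. Then $R_0\geq c\Lambda^{(1-\rho)j}=c(\Lambda^{-wj})^{2\vartheta}$, and the minimality of $j$ gives $\Lambda^{-wj}\geq c\min(|\xi|,1)$.
\end{proof}

\subsection{The control system}

Let $T=n+3$, $I_i=(2+i,3+i]$ and $c_i=2+\kappa^i\in(1,3)$. Extend $p$ continuously to $[2,T]$ by
\[
p^i(t)=\kappa^i+3(t-2)\ \text{ on }[2,3],\qquad p^i(t)=1+c_i\,\big|I_i\cap[t,T]\big|\ \text{ on }[3,T].
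\]
Extend $A$ by $A=0$ on $(2,3]$ and $A(t)=(1/p^i(t)-1/c_i)e_i$ on $I_i$. Then $A$ is bounded and adapted, and $1-\ip pA=p^i/c_i$ on $I_i$.

Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[1,3]$, and an odd integer $\ell\geq1/(1-\vartheta)$. The constant $\delta_2>0$ will be chosen later. Take
\[
U=[-1,1],\qquad x_0=0,\qquad b=0,\qquad \phi(x)=x_1+\dots+x_n,
\]
and define $\sigma_1$ and $g$ by the following table.
\begin{equation}
\begin{array}{c|c|c}
\text{time}&\sigma_1&g\\ \hline
{[0,1]}&u^\ell e_1&-\delta_2u^{2\ell-2}\\
(1,2]&0&0\\
(2,3]&0&\delta_1F(x_1)-3(x_1+\dots+x_n)\\
I_i&S(x_i)e_i&x_i\,\chi\big(z/S(x_i)\big)
\end{array} \label{coef}
\end{equation}
The first and second derivatives of $x\chi(z/S(x))$ are bounded, because $\chi$ has compact support. So Assumption \ref{a1} holds.

\begin{lemma}\label{l-ver}
Let $\bar u\equiv0$. For any $\delta_2$, the system satisfies Assumptions \ref{a2} and \ref{a3}. For every $\beta\in[2,\beta_0]$, its states lie in $\mathbb M^\beta$ and $(E_\beta)$ holds. Equation (\ref{adj}) has only one solution with $p$ and $\lambda$ bounded.
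\end{lemma}

\begin{proof}
\emph{Step 1: the state equation.} Consider a solution in $\mathbb M^2$ and put $R=Y-\ip pX$. On $I_i$,
\[
dR=X^i\big(\chi(c_i)-\chi(Z/S(X^i))\big)dt+\nu\,dB,\qquad \nu=\frac{p^i}{c_i}\big(Z-c_iS(X^i)\big).
\]
The drift is bounded by $C|\nu|$, and $R(T)=0$. The standard BSDE estimate gives $R=\nu=0$ on $[3,T]$. So on $I_i$ we have $Z=c_iS(X^i)$, and $X^i$ solves the Lipschitz equation $dX^i=(c_i/p^i)S(X^i)dB$. On $[2,3]$ the process $X$ is constant, $Z=0$, and
\[
Y(t)=\ip{p(t)}{X(2)}+\delta_1(3-t)F(X^1(2)).
\]
Conversely, for $X(2)\in L^\beta$ these formulas define an $\mathbb M^\beta$ solution on $[2,T]$. The state equation thus reduces to $[0,2]$, with terminal condition (\ref{term}).

In terms of $\xi=\int_0^1u^\ell dB$ and $y=Y(0)+\int_0^2Z\,dB$, the reduced equation is
\[
\mathcal Ly=\delta_1F\big(\xi+(\mathcal Ty)^1\big)+\kappa^1\xi-\delta_2\int_0^1u^{2\ell-2}dt.
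\]
By (\ref{small}) and the contraction principle, it has a unique solution in $L^\beta(\F_2)$ for each $\beta\in[2,\beta_0]$. For $\bar u\equiv0$ the state vanishes on $[0,3]$.

\emph{Step 2: the linearized equations.} Fix $u$. Let $\tilde F'$ and $\tilde S'$ be the averaged derivatives that occur in (\ref{lin}) on $(2,3]$ and on $I_i$, respectively. The variable $\tilde F'$ is $\F_2$-measurable, and $|\tilde F'|\le1$.

On $I_i$ both $\bar\Theta$ and $\Theta^u$ satisfy $z=c_iS(x_i)$, and $g=c_ix_i$ on this curve. Take the difference of the two values of $g$ and divide by the difference of the $i$-th coordinates. If these coordinates coincide, differentiate along the curve instead. In both cases
\[
\tilde g_{x_i}+c_i\tilde S'\,\tilde g_z=c_i .
\]
Put $p^u(t)=p(t)+\delta_1(3-t)^+\tilde F'e_1$ for $t\in[2,T]$. The last identity and (\ref{coef}) show that $(p^u,0)$ solves (\ref{adj}) on $[2,T]$ with the averaged coefficients. On $I_i$ the corresponding $\lambda$ and $K$ are $c_i/p^i$ and $c_i\tilde S'e_i$.

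By Lemma \ref{l-dec}, equation (\ref{lin}) on $[2,T]$ splits into the BSDE (\ref{decR}) with $R(T)=\varsigma$ and a linear SDE. All their coefficients are bounded uniformly in $u$. So $R(2)$ is determined by the data, with $\|R(2)\|_\beta\le C\|[L]\|_\beta$. The $\mathbb M^\beta$ norm of the solution on $[2,T]$ is at most $C(\|[L]\|_\beta+\|\hat X(2)\|_\beta)$.

With $y=\hat Y(0)+\int_0^2\hat Z\,dB$, the equation on $[0,2]$ becomes
\[
\mathcal Ly-\delta_1\tilde F'\,(\mathcal Ty)^1=R(2)+\int_0^2L_3dt+\Big\langle p^u(2),\,x+\int_0^2L_1dt+\int_0^2L_2dB\Big\rangle.
\]
By (\ref{small}), the operator on the left has an inverse of norm at most $2\|\mathcal L^{-1}\|$. This proves $(E_\beta)$.

\emph{Step 3: the adjoint process.} For $u=\bar u$ we have $\tilde F'=0$, so $(p,0)$ solves (\ref{adj}) on $[2,T]$. On $[0,2]$, equation (\ref{adj}) reads $dp=-\mu q\,dt+q\,dB$ with $\mu=\lambda\ip qA$. Here $|\ip pA|\le\bar\kappa$, so $\lambda$ is bounded.

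Write $d\Pi=\Gamma\varrho\,dB$. By (\ref{dual}) and It\^o's formula for $\Pi/\Gamma$,
\[
dp=q\,(dB-\ip A\varrho dt),\qquad q=\varrho-\ip A\varrho p.
\]
Then $\lambda\ip qA=\ip A\varrho$, so (\ref{adj}) holds on $[0,2]$ too. Lemma \ref{l-bmo} gives $q\in\mathbb H^2$.

Now take the $\mathbb M^2$ solution of (\ref{lin}) for $\bar u$ whose only nonzero datum is $x$. Its residual $\hat Y-\ip p{\hat X}$ vanishes on $[2,T]$ by Step 2, and then on $[0,2]$ by (\ref{resid}). By (\ref{decZ}), $\hat X=\Phi x$. Hence $\Phi\in\mathbb S^2$.

\emph{Step 4: uniqueness.} Let $(p',q')$ be another solution with $p'$ and $\lambda'$ bounded, and let $\gamma'$ be its weight. No coefficient depends on $y$, so $\gamma'=\mathcal E(\int\mu'dB)$. By Lemma \ref{l-bmo}, this is a martingale that satisfies (\ref{bmo}). By Lemma \ref{l-dec}, for every $x$ the process $\gamma'\ip{p-p'}{\Phi x}$ is a local martingale that vanishes at $T$.

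On $[2,T]$ the coefficients of $\Phi$ are bounded. By (\ref{bmo}) and H\"older's inequality, the supremum of this local martingale over $[2,T]$ is conditionally integrable given $\F_2$. So it vanishes there, and $p'=p$ on $[2,T]$.

On $[0,2]$, $\Pi'=\gamma'p'$ is a local martingale with $d\gamma'=\ip A{d\Pi'}$. It is a martingale because $|\Pi'|\le C\gamma'$. Since $p'(2)=\kappa$, it follows that $|p'|\le\bar\kappa$. Recall that $|A|\le1$ on $[0,2]$. For any stopping time $\theta\le2$ up to which $\gamma'$ is bounded, we get
\[
\E\gamma'(\theta)^2-1\le\E|\Pi'(\theta)|^2\le\bar\kappa^2\,\E\gamma'(\theta)^2.
\]
Hence $\sup_{t\le2}\gamma'(t)\in L^2$. Our local martingale is therefore a martingale on $[0,2]$ as well, and $p'=p$.
\end{proof}

\subsection{Failure of the maximum principle}

\begin{theorem}\label{th-ex}
Let $n\geq1$, $2<\beta_0<\beta_*(n)$ and $\vartheta_n(\beta_0)<\vartheta<1$. There is a system (\ref{state})--(\ref{affine}) with $U=[-1,1]$ and $b=0$, in which $\sigma_1$, $g$, $\phi$ are deterministic and smooth in $(x,y,z,u)$, such that the following hold for $\bar u\equiv0$.
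\begin{enumerate}
\item[(i)] Assumptions \ref{a1}--\ref{a3} hold, and the solution of (\ref{adj}) with $p$ and $\lambda$ bounded is unique. For every $\beta\in[2,\beta_0]$, the states lie in $\mathbb M^\beta$ and $(E_\beta)$ holds.
\item[(ii)] The control $\bar u$ is optimal. The spike with value $1$ on any $E_\eps\subset[0,1]$ satisfies $J(u^\eps)-J(\bar u)\geq c\,\eps^\vartheta$.
\item[(iii)] Inequality (\ref{mp}) fails at every $t\in[0,1]$, whatever values are given to $p$, $q$, $P$ and $\Delta$ in (\ref{ham}).
\end{enumerate}
\end{theorem}

\begin{proof}
We use the system (\ref{coef}). Part (i) is Lemma \ref{l-ver}.

For an admissible $u$, let $\xi=\int_0^1u^\ell dB$ and $V=\int_0^1u^{2\ell}dt\le1$. Since $2\vartheta>1$, the Burkholder--Davis--Gundy and Doob inequalities give $\E|\xi|^{2\vartheta}\geq c\,\E V^\vartheta$. Also $\E\xi^2=\E V\le\E V^\vartheta$. For $k\geq1$,
\[
|\xi|^{2\vartheta}\le k^{2\vartheta}\min(|\xi|,1)^{2\vartheta}+k^{2\vartheta-2}\xi^2.
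\]
Taking $k$ large gives the first inequality below. The others follow from Jensen's inequality and $\ell\vartheta\le\ell-1$:
\begin{equation}
\E\min(|\xi|,1)^{2\vartheta}\geq c\,\E V^\vartheta,\qquad V^\vartheta\geq\int_0^1|u|^{2\ell\vartheta}dt\geq\int_0^1u^{2\ell-2}dt. \label{jen}
\end{equation}
We have $X(1)=\xi e_1$. By Lemma \ref{l-low} and (\ref{jen}), $\E R_0\geq c_*\E V^\vartheta$, where $c_*>0$ depends neither on $u$ nor on $\delta_2$. Choose $\delta_2=c_*/2$. Since $\E\xi=0$,
\[
J(u)=\E R_0-\delta_2\,\E\int_0^1u^{2\ell-2}dt\geq\delta_2\,\E V^\vartheta\geq0=J(\bar u).
\]
This proves (ii), because $V=\eps$ for the spike.

On $[0,1]$ no coefficient depends on $z$, so $\Delta$ plays no role, and
\[
\mathcal H(t,u)-\mathcal H(t,0)=q^1u^\ell+\tfrac12P^{11}u^{2\ell}-\delta_2u^{2\ell-2}.
\]
As $\ell$ is odd, the values at $u$ and $-u$ add up to $u^{2\ell-2}(P^{11}u^2-2\delta_2)$. This is negative for small $u\neq0$, which proves (iii).
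\end{proof}

For $n=1$, the monotonicity condition of Peng and Wu \cite{PW} is satisfied if, for some $c>0$,
\begin{equation}
-\hat g\,\hat x+\hat b\,\hat y+\hat\sigma\,\hat z\le-c\,\hat x^2,\qquad\hat\phi\,\hat x\geq c\,\hat x^2. \label{pw}
\end{equation}
Here a hat denotes the increment between two values of $(x,y,z)$. For random Lipschitz coefficients that are square integrable at the origin, (\ref{pw}) implies unique solvability in $\mathbb M^2$ \cite{PW}.

\begin{corollary}\label{mono}
There is a system with $n=1$ that satisfies (\ref{pw}) uniformly in $u$, and satisfies Assumption \ref{a1} except that $\phi$ is random, for which $\bar u\equiv0$ is optimal and Theorem \ref{th-ex}(iii) holds.
\end{corollary}

\begin{proof}
Take any of the above staircases with $n=1$, and let $T=2$. Put $\Psi(x)=\kappa x+\delta_1F(x)$, so that $|\Psi'|\le k:=\bar\kappa+\delta_1<1$. Choose $\theta(t)=\theta_0+\theta_1(2-t)$ with $\theta_0>k/(1+k)$, $\theta_1>0$ and $\theta(0)<\frac12$. Consider the system with initial value zero, zero drift and
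\begin{gather*}
\check\sigma=u^\ell1_{[0,1]}(t)+\frac{A(t)-1}{1+\theta(t)(A(t)-1)}\,z\,1_{(1,2]}(t),\qquad
\check g=\theta_1x-\delta_3u^{2\ell-2}1_{[0,1]}(t),\\
\check\phi(x-\Psi(x))=\Psi(x)+\theta_0(x-\Psi(x)).
\end{gather*}
The coefficient of $z$ is bounded and nonpositive. The function $\check\phi$ vanishes at $0$ and has bounded first and second derivatives, with $\check\phi'\geq\theta_0-k/(1+k)>0$. So (\ref{pw}) holds.

Let $(\check X,\check Y,\check Z)$ be the state, and put $Y=\check Y-\theta\check X$ and $X=\check X+Y$. On $[1,2]$, $Y$ is a martingale and $d\check X=(A-1)dY$. Hence $dX=A\,dY$, and the terminal condition becomes $Y(2)=\Psi(X(2))$. So Lemma \ref{l-low} applies. With $\xi=\check X(1)=\int_0^1u^\ell dB$ we have
\[
\xi=(1-a_1)X(1)-R_0,\qquad(1-a_1)Y(1)=a_1\xi+R_0.
\]
The first identity, Lemma \ref{l-low} and $2\vartheta>1$ give $\min(|\xi|,1)^{2\vartheta}\le CR_0$. The second gives
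\[
J(u)=(1-a_1)^{-1}\E R_0-\delta_3\,\E\int_0^1u^{2\ell-2}dt.
\]
By (\ref{jen}), $J(u)\geq0=J(\bar u)$ for all $u$ if $\delta_3>0$ is small. On $[0,1]$ the Hamiltonian difference is the one in Theorem \ref{th-ex}, with $\delta_3$ in place of $\delta_2$.
\end{proof}

Two cases are not decided here. One is $n=1$ with $(E_\beta)$ known only on the half-open range $[2,3)$. The other is whether smaller exponents suffice when $A$ is deterministic, since our examples use the randomness of $A$ allowed in \cite{HJX2}.

\section{Appendix}

\subsection{BMO and reverse H\"older estimates}

\begin{lemma}\label{l-bmo}
Under Assumption \ref{a1}, let $(p,q)$ solve (\ref{adj}) with $p$ and $\lambda$ bounded and $\int_0^T|q|^2dt<\infty$ a.s. Then $\E_\tau\int_\tau^T|q|^2dt\le C$ for all stopping times $\tau$.
\end{lemma}

\begin{proof}
Equation (\ref{adj}) has the form $dp=h\,dt+q(dB-\mu\,dt)$ with $|h|+|\mu|\le C(1+|q|)$. Let $\theta=T\wedge\inf\{t:\int_0^t|q|^2ds\geq k\}$. Let $\PP^k$ have density $\mathcal E(\int\mu1_{[0,\theta]}dB)_T$, and let $B^k$ be the corresponding Brownian motion. It\^o's formula for $|p|^2$ gives
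\[
\E^k_\tau\int_\tau^T|q|^21_{[0,\theta]}dt\le C,
\]
with $C$ independent of $k$ and $\tau$.

So (\ref{bmo}) applies under $\PP^k$, uniformly in $k$, to $\int|q|1_{[0,\theta]}dB^k$ and to $M=-\int\mu1_{[0,\theta]}dB^k$. Since $d\PP/d\PP^k=\mathcal E(M)_T$, Bayes' formula and H\"older's inequality give the displayed bound under $\PP$, with a new constant independent of $k$. Let $k\to\infty$.
\end{proof}

The next lemma is a standard form of Gehring's self-improvement; compare \cite[Corollary 3.2]{Kaz}. We include a proof because our processes need not be martingales.

\begin{lemma}\label{l-geh}
Let $V$ be positive, continuous and adapted, and let $a>0$. Suppose that $\E_\tau\sup_{t\geq\tau}(V(t)/V(\tau))^a\le C_0$ for all $\tau$. Then the same holds for some larger exponent, with constant $2C_0$.
\end{lemma}

\begin{proof}
Fix $\tau$ and put $V_k=k\wedge\sup_{t\geq\tau}V(t)/V(\tau)$. For $1\le s\le k$, apply the hypothesis at the first time $t\geq\tau$ at which $V(t)/V(\tau)$ reaches $s$. This gives
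\[
\E_\tau[V_k^a1_{\{V_k\geq s\}}]\le C_0s^a\,\PP(V_k\geq s\,|\F_\tau).
\]
Multiply by $\delta s^{\delta-1}$ and integrate over $[1,k]$ to obtain
\[
\E_\tau V_k^{a+\delta}\le C_0+\frac{C_0\delta}{a+\delta}\,\E_\tau V_k^{a+\delta}.
\]
Choose $\delta>0$ with $C_0\delta/(a+\delta)\le\frac12$, and let $k\to\infty$.
\end{proof}

\subsection{$L^\beta$-estimate for the staircase}

\begin{lemma}\label{l-stair}
In the setting of Section 4.1, $\mathcal L$ is invertible on $L^\beta(\F_2)$ for every $\beta\in[2,\beta_0]$. The norm of its inverse is bounded uniformly in $\beta$.
\end{lemma}

\begin{proof}
Given $\varsigma\in L^\beta(\F_2)$, define $R_j=\Gamma_j^{-1}\E_{t_j}[\Gamma_N\varsigma]$. Starting from $X_0=0$, define $X_j$ by (\ref{rec}) on $\{N\geq j\}$ and by $X_j=X_{j-1}$ elsewhere. Put $y=\varsigma+\ip\kappa{X_N}$. By (\ref{resid}) and (\ref{rec}), this is the only possible solution of $\mathcal Ly=\varsigma$.

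We first estimate it. Let $\varsigma_k=\|1_{\{N=k\}}\varsigma\|_\beta$, so that $\sum_k\varsigma_k^\beta=\|\varsigma\|_\beta^\beta$. On $\{N=j\}$ we have $R_j=\E_{t_j}\varsigma$. On $\{N>j\}$, (\ref{geo}) and the Cauchy--Schwarz inequality give
\[
|R_j|\le C\sum_{k>j}\Lambda^{(1-\rho/2)(k-j)}\big(\E_{t_j}[1_{\{N=k\}}\varsigma^2]\big)^{1/2}.
\]
Since $\beta\geq2$, it follows that
\[
r_j:=\|1_{\{N\geq j\}}R_j\|_\beta\le C\sum_{k\geq j}\Lambda^{(1-\rho/2)(k-j)}\varsigma_k.
\]
By (\ref{rec}), (\ref{geo}) and $w_i\le w$, we have $|X_j|\le C\sum_{k=0}^j\Lambda^{w(j-k)}|R_k|$ on $\{N\geq j\}$. Conditioning the $k$-th term on $\F_{t_k}$ and using $\beta\le\beta_0$, we get
\[
x_j:=\|1_{\{N\geq j\}}X_j\|_\beta\le C\sum_{k=0}^j\Lambda^{(w-\rho/\beta_0)(j-k)}r_k.
\]
Both exponents $1-\rho/2$ and $w-\rho/\beta_0$ are negative, by (\ref{rho}). Young's inequality for sequences gives
\[
\sum_j(r_j^\beta+x_j^\beta)\le C\|\varsigma\|_\beta^\beta.
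\]
In particular $\|y\|_\beta\le C\|\varsigma\|_\beta$, with $C$ independent of $\beta\in[2,\beta_0]$.

It remains to check that $\mathcal Ly=\varsigma$. Put $Y_j=R_j+\ip{p_j}{X_j}$. On $\{N\geq j\}$ we have $Y_j-Y_{j-1}=d_j$. This has conditional mean zero, because $\E_{t_{j-1}}M_j=1$ and $\E_{t_{j-1}}[M_jR_j]=R_{j-1}$. On $\{N<j\}$ the increment is $\E_{t_j}\varsigma-\E_{t_{j-1}}\varsigma$. So $(Y_j)$ is a martingale.

It equals $\E_{t_j}\varsigma+\ip\kappa{X_N}$ on $\{N\le j\}$, while $\|1_{\{N>j\}}Y_j\|_\beta\le r_j+x_j\to0$. Hence $Y_j\to y$ in $L^\beta$, and $Y_j=\E_{t_j}y$. Summing (\ref{rec}) gives $X_N=\mathcal Ty$, and therefore $\mathcal Ly=\varsigma$.
\end{proof}

\end{document}
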